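\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[body={16cm,24cm}, top=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\np}[1]{\|#1\|_{2,p}^p}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sr}{sr}
\title{Rank-aware equivalence of $l_{2,p}$-minimization and $l_{2,0}$-minimization in joint sparse recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Wang and Peng showed that $l_{2,p}$-minimization recovers a $k$-row-sparse solution of $AX=B$ for small $p$ when $2k<\spark(A)$. However, $l_{2,0}$-minimization succeeds on the range $2k<\spark(A)-1+\rank(B)$, which can be almost twice as large. We first prove that the equivalence for small $p$ needs no hypothesis on the system except consistency. Our main theorem then shows that $X$ is recovered whenever $p\le k/s$ and
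\[
s-k+\sum_j\bigl(\sigma_j(X)/\sigma_1(X)\bigr)^p>k(1+\kappa)^p ,
\]
where $k<s<\spark(A)$ and $\kappa$ is a restricted condition number of $A$. This gives an explicit threshold $p^*(A,B)$ on the whole larger range, with no factor depending on the size of $A$. The condition is sharp up to a constant inside the $p$-th power on the right. If $B$ is first replaced by an orthonormal basis of its range, one exponent recovers all $k$-sparse matrices of a given rank, up to the limit of identifiability.
\end{abstract}

\noindent\textbf{keywords:} joint sparse recovery, multiple measurement vectors, $l_{2,p}$-minimization, rank awareness, stable rank

\section{INTRODUCTION}

In the multiple measurement vector (MMV) problem, $r$ unknown vectors with a common small support are observed through one matrix $A\in\R^{m\times n}$, $m<n$. We collect the unknowns in $X\in\R^{n\times r}$ and the observations in $B\in\R^{m\times r}$. The sparsest explanation of the data is given by $l_{2,0}$-minimization,
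\begin{equation}\label{P0}
\min_{X\in\R^{n\times r}}\|X\|_{2,0}\quad\text{s.t.}\quad AX=B,
\end{equation}
where $\|X\|_{2,0}$ counts the nonzero rows. Its usual continuous substitute is $l_{2,p}$-minimization with $0<p\le1$,
\begin{equation}\label{Pp}
\min_{X\in\R^{n\times r}}\np{X}=\sum_{i=1}^n\|X_{\mathrm{row}\,i}\|_2^p\quad\text{s.t.}\quad AX=B.
\end{equation}
We call $X$ \emph{$k$-sparse} if $\|X\|_{2,0}\le k$. It is \emph{recovered} by one of these problems if it is the unique minimizer for $B=AX$.

Let $\spark(A)$ be the least number of linearly dependent columns of $A$. Wang and Peng \cite{WP} assume that \eqref{P0} recovers every $k$-sparse matrix, that is, $2k<\spark(A)$. They prove that \eqref{Pp} then does so for all small $p$. Their Theorem 5 states an explicit threshold, obtained by evaluating
\begin{equation}\label{WPf}
f(k)=\frac{\ln(1+1/k)}{\ln\bigl(\frac{\sqrt2+1}{4}[(\lambda-1)(n-2)+1]\bigr)}
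\end{equation}
at an upper bound for $k$. Here $\lambda$ is the ratio of the largest to the smallest nonzero eigenvalue of $A^TA$. This formula needs a correction before it can be improved.

\begin{example}
Let $A\in\R^{2\times3}$ have singular values $\sqrt2$ and $1$, and kernel spanned by $(1,\varepsilon,\varepsilon)^T$ with $0<\varepsilon<1/2$. Then $\spark(A)=3$ and $\lambda=2$, and the stated threshold is $f(1)>1$. But $(1,0,0)^T$ and $(0,-\varepsilon,-\varepsilon)^T$ have the same image, so the first vector is not recovered once $p\ge\ln2/\ln(1/\varepsilon)$.
\end{example}

The cause is Lemma 2(a) of \cite{WP}: the smallest nonzero eigenvalue of $A^TA$ does not bound its restricted eigenvalues from below. The natural repair is to let $\lambda$ be the ratio of the extreme restricted eigenvalues of order $2k$, and we too work with restricted quantities.

Even after this repair, the hypothesis $2k<\spark(A)$ is that of a single measurement vector. By \cite{Cotter,ChenHuo,DE}, problem \eqref{P0} recovers every $k$-sparse matrix of rank $q$ if and only if
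\begin{equation}\label{DE}
2k<\spark(A)-1+q .
\end{equation}
For generic $A$ and $q=k$ this allows $k=m-1$ instead of $k\le m/2$. Our aim is to determine for which $p$ problem \eqref{Pp} shares this gain.

\subsection{Related Work}

For $r=1$, the equivalence for small $p$ was proved by Fung and Mangasarian \cite{FM} and by Peng, Yue and Li \cite{PYL}. In that case the objective is concave on each orthant, which is no longer true for $r>1$. Chen and Gu \cite{CG} obtained the uniform statement for $r=1$ from the continuity of the null space constant. Sun \cite{Sun} gave an explicit exponent in terms of the restricted isometry constant $\delta_{2k}$, and Zhang and Li \cite{ZL} found the optimal bound on $\delta_{2k}$ valid for all $k$. Lai and Liu \cite{LL} showed that recovery of all $k$-sparse matrices by \eqref{Pp} is equivalent to recovery of all $k$-sparse vectors. The results of \cite{CG,Sun,ZL} therefore carry over to MMV. Like any guarantee for all $k$-sparse matrices, they are confined to $2k<\spark(A)$.

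Davies and Eldar \cite{DE}, whose work is the closest to ours, showed that convex mixed norm minimization is \emph{rank blind} in the worst case: a bad matrix of rank one stays bad after a small perturbation that raises its rank. Gains from several measurement vectors are known for random signals \cite{ER}, for greedy and subspace methods \cite{DE,KLY,LBJ}, and for other penalties \cite{YKB,PPT}. To our knowledge, no guarantee for \eqref{Pp} that covers the range \eqref{DE} has been given.

\subsection{Main Contribution}

For $X\ne0$ with singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, the \emph{$p$-stable rank} is
\[
\sr_p(X)=\sum_j\bigl(\sigma_j(X)/\sigma_1(X)\bigr)^p .
\]
It is at least $1$, is nonincreasing in $p$, and tends to $\rank(X)$ as $p\to0$. We show that it plays the role for \eqref{Pp} that the rank plays for \eqref{P0}.

(I) For every consistent system and all $p$ below an explicit bound, every solution of \eqref{Pp} solves \eqref{P0} (Theorem \ref{T1}).

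(II) A lower bound on $\sr_p(X)$ guarantees recovery (Theorem \ref{T2}). This yields an analytic threshold $p^*(A,B)$ on the whole range \eqref{DE} (Theorem \ref{T3}). After the data are orthonormalized, the threshold depends on $B$ only through its rank (Corollary \ref{C1}).

(III) The dependence on the singular values is sharp for every $A$, and the dependence on the restricted condition number is sharp in the worst case (Theorem \ref{T4} and Corollary \ref{C3}).

These are proved in Sections 2, 3 and 4 respectively.

\subsection{Notation}

The support of a matrix is the set of its nonzero rows. We write $X_S$ for $X$ with the rows outside $S$ set to zero, $A_S$ for the columns of $A$ indexed by $S$, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for standard basis vectors. Lists of singular values and of row norms are padded with zeros when needed. Put
\[
\alpha_s=\min\{\|Ax\|_2:\|x\|_2=1,\ \|x\|_0\le s\},\qquad
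\beta_k=\max\{\|Ax\|_2:\|x\|_2=1,\ \|x\|_0\le k\}.
\]
Arguing column by column, $\|AX\|_F\ge\alpha_s\|X\|_F$ for $s$-sparse $X$, and $\|AX\|_F\le\beta_k\|X\|_F$ for $k$-sparse $X$. For $k\le s<\spark(A)$ we have $\alpha_s>0$, and the restricted condition number is
\[
\kappa=\kappa_{k,s}(A)=\beta_k/\alpha_s\ge1 .
\]
We often use that $\np{\cdot}$ is subadditive, and that $(y+z)^p-y^p$ is nonincreasing in $y\ge0$ for fixed $z\ge0$.

\section{EQUIVALENCE FOR AN ARBITRARY SYSTEM}

The following inequality keeps $n$ out of our bounds.

\begin{lemma}\label{L1}
If $a,b>0$, $0<p\le b/(a+b)$ and $0<u\le1$, then $au^p+bu^{p-1}\ge a+b$.
\end{lemma}
\begin{proof}
By the weighted AM--GM inequality the left side is at least $(a+b)u^{p-b/(a+b)}$, and the exponent is nonpositive.
\end{proof}

Let $AX=B$ be consistent with $B\ne0$. Let $k$ be the optimal value of \eqref{P0}, and $\mathcal S$ the family of supports of its solutions. For $S\in\mathcal S$ the columns of $A_S$ are independent, since otherwise one could be dropped. Hence $\mu=\min_{S\in\mathcal S}\sigma_k(A_S)$ is positive. Define
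\[
\delta=\min_{|T|\le k,\ T\notin\mathcal S}\ \min_{W\in\R^{n\times r}}\|B-AW_T\|_F,
\qquad
\Gamma=\frac{\beta_1\|B\|_F}{\mu\delta}.
\]
No set $T$ in this minimum contains the support of a solution, and $T=\varnothing$ is allowed. So $0<\delta\le\|B\|_F$ and $\Gamma\ge\beta_1/\mu\ge1$.

\begin{theorem}\label{T1}
If $0<p\le\dfrac1{(k+1)\ln(2+\Gamma)}$, then every solution of \eqref{Pp} is a solution of \eqref{P0}. In particular, any matrix recovered by \eqref{P0} is recovered by \eqref{Pp} for these $p$.
\end{theorem}
\begin{proof}
Problem \eqref{Pp} has a minimizer, by continuity and coercivity. Let $AY=B$ with $\|Y\|_{2,0}>k$. It suffices to find a solution $X$ of \eqref{P0} with $\np X<\np Y$.

Let $y_i$ be the row norms of $Y$, and let $T$ index the $k$ largest. Put $w=\max_{i\notin T}y_i>0$ and $M=\sum_{i\notin T}y_i$. Then $\|AY_{T^c}\|_F\le\beta_1M$ and $\np{Y_{T^c}}\ge w^{p-1}M$. Since $p\le1/(k+1)$, Lemma \ref{L1} with $u=w/M$ gives $kw^p+w^{p-1}M\ge(k+1)M^p$. Therefore
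\begin{equation}\label{e1}
\np Y\ge\sum_{i\in T}(y_i^p-w^p)+(k+1)M^p .
\end{equation}
We claim that some solution $X$ of \eqref{P0} satisfies
\begin{equation}\label{e2}
\np X\le\sum_{i\in T}(y_i^p-w^p)+k(1+\Gamma)^pM^p .
\end{equation}
If $T\notin\mathcal S$, then $\delta\le\|B-AY_T\|_F\le\beta_1M$. Any solution $X$ of \eqref{P0} has $\|X\|_F\le\|B\|_F/\mu\le\Gamma M$, and \eqref{e2} follows.

If $T\in\mathcal S$, let $X$ be the solution supported on $T$, with row norms $x_i$. From $A(X-Y_T)=AY_{T^c}$ we get $\|X-Y_T\|_F\le\Gamma M$. For $i\in T$ we have $y_i\ge w$, so
\[
x_i^p\le(y_i+\Gamma M)^p\le y_i^p-w^p+(w+\Gamma M)^p .
\]
Since $w\le M$, this also gives \eqref{e2}.

Finally, $(1+\Gamma)^p<e^{1/(k+1)}<1+1/k$. Comparing \eqref{e1} and \eqref{e2} finishes the proof.
\end{proof}

\section{A RANK-AWARE EXPRESSION FOR $p^*$}

The number $\Gamma$ depends on the position of $B$ relative to every span of $k$ columns. On the range \eqref{DE}, we now replace this information by the singular values of $B$. We need two lemmas.

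\begin{lemma}\label{L2}
Let $0<p\le1$, $\rho>0$ and $g(t)=\min\{t,\rho\}^p$. For matrices $U,V$ of the same size,
\[
\sum_i g(\|U_{\mathrm{row}\,i}\|_2)\ge\sum_jg(\sigma_j(U+V))-\sum_j\sigma_j(V)^p .
\]
\end{lemma}
\begin{proof}
The diagonal of $UU^T$ is majorized by its eigenvalues, and $t\mapsto g(\sqrt t)$ is concave. So the left side is at least $\sum_jg(\sigma_j(U))$. Rotfel'd's theorem \cite[Theorem IV.2.14]{Bhatia} states that $U\mapsto\sum_jg(\sigma_j(U))$ is subadditive for every concave $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$. It applies to rectangular matrices by padding with zeros. It remains to use $g(t)\le t^p$.
\end{proof}

The second lemma is the key step. It says that a matrix annihilated by $A$ pays outside $S$ for each of its singular values on $S$, in addition to a fixed cost of $s-k$ rows. Step 1 is a quantitative form of the row elimination behind \eqref{DE}. Step 2 uses the sparse representation of a polytope of Cai and Zhang \cite{CZ}, with the splitting index of the $k$-support norm \cite{AFS}.

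\begin{lemma}\label{L3}
Let $1\le k<s<\spark(A)$ and $0<p\le k/s$. Let $AZ=0$ and $|S|=k$. Put $\zeta_j=\sigma_j(Z_S)$ and $\zeta=\|Z_S\|_F/\sqrt k$. Then
\begin{equation}\label{tail}
\kappa^p\,\np{Z_{S^c}}\ge(s-k)\zeta^p+\sum_{j=1}^k\zeta_j^p .
\end{equation}
\end{lemma}
\begin{proof}
Assume $Z\ne0$. Let $T$ index the $s-k$ rows of largest norm outside $S$, and let $R=(S\cup T)^c$. Denote the row norms on $R$ by $w_1\ge w_2\ge\cdots$. Since $\alpha_s>0$, the matrix $Z$ is not $s$-sparse, so $w_1>0$. Let $R_j$ be $R$ with the indices of $w_1,\dots,w_{j-1}$ removed.

\emph{Step 1. Eliminating rows.}
Fix $1\le j\le k$. Let $P$ be the orthogonal projection of $\R^r$ onto the orthogonal complement of the rows of $Z$ indexed by $R\setminus R_j$. Then $ZP=Z_{S\cup T}P+Z_{R_j}P$ and $AZP=0$. Hence
\[
\alpha_s\|Z_SP\|_F\le\|AZ_{S\cup T}P\|_F=\|AZ_{R_j}P\|_F\le\|AZ_{R_j}\|_F .
\]
The matrix $Z_S-Z_SP$ has rank at most $j-1$, so the Eckart--Young theorem gives
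\begin{equation}\label{s1}
\alpha_s^2\sum_{i=j}^k\zeta_i^2\le\|AZ_{R_j}\|_F^2 .
\end{equation}

\emph{Step 2. Compressing $R$ to $k$ rows.}
Let $h$ be the least integer in $\{0,\dots,k-1\}$ such that
\[
w_{h+1}\le\theta:=\frac1{k-h}\sum_{i>h}w_i .
\]
It exists because $h=k-1$ qualifies. If $h\ge1$, minimality gives $(k-h+1)w_h>w_h+(k-h)\theta$, so $w_h>\theta$. Thus
\[
v=(w_1,\dots,w_h,\theta,\dots,\theta)\in\R^k
\]
is nonincreasing. We claim that
\begin{equation}\label{s2}
\kappa^2\sum_{i=j}^kv_i^2\ge\sum_{i=j}^k\zeta_i^2\qquad(1\le j\le k).
\end{equation}

Let first $j\le h+1$. If $\theta>0$, the vector $(w_i/\theta)_{i>h}$ has entries in $[0,1]$ and sum $k-h$. It is therefore a convex combination of $0$--$1$ vectors with exactly $k-h$ ones, all within its support. For each such $0$--$1$ vector, rescale the selected rows to norm $\theta$, set the unselected rows to zero, and keep the rows belonging to $w_j,\dots,w_h$. This writes $Z_{R_j}$ as a convex combination of $k$-sparse matrices with row norms $v_j,\dots,v_k$. If $\theta=0$, then $Z_{R_j}$ is itself such a matrix. In both cases $\|AZ_{R_j}\|_F^2\le\beta_k^2\sum_{i\ge j}v_i^2$, and \eqref{s1} gives \eqref{s2}.

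Now let $j>h+1$. By the case $j=h+1$, the number $\kappa^2\theta^2$ is at least the mean of $\zeta_{h+1}^2,\dots,\zeta_k^2$. It is then also at least the mean of $\zeta_j^2,\dots,\zeta_k^2$. This proves \eqref{s2}.

\emph{Step 3. Passing to $p$-th powers.}
We show that
\begin{equation}\label{s3}
\kappa v_1\ge\zeta,\qquad\sum_{i=1}^k(\kappa v_i)^p\ge\sum_{i=1}^k\zeta_i^p .
\end{equation}
The first inequality follows from \eqref{s2} with $j=1$. For the second, note that $v_i=0$ forces $\zeta_i=0$ by \eqref{s2}, so such indices can be discarded. For the others put $d_i=\kappa^2v_i^2-\zeta_i^2$ and $c_i=\frac p2(\kappa v_i)^{p-2}$, and let $c_0=0$. The sequence $(c_i)$ is nondecreasing. Concavity of $t^{p/2}$ and \eqref{s2} give
\[
\sum_i\bigl((\kappa v_i)^p-\zeta_i^p\bigr)\ge\sum_ic_id_i=\sum_j(c_j-c_{j-1})\sum_{i\ge j}d_i\ge0 .
\]

\emph{Step 4. Adding the rows in $T$.}
By \eqref{s3}, it suffices to prove
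\begin{equation}\label{s4}
\np{Z_{S^c}}\ge(s-k)v_1^p+\sum_{i=1}^kv_i^p .
\end{equation}
Every row in $T$ has norm at least $w_1$. If $h\ge1$, then $w_1=v_1$. Also $\sum_{i>h}w_i^p\ge(k-h)\theta^p$, because these $w_i$ are at most $\theta$ and sum to $(k-h)\theta$. So \eqref{s4} holds. If $h=0$, put $u=w_1/\theta\in(0,1]$. By Lemma \ref{L1},
\[
\np{Z_{S^c}}\ge(s-k)w_1^p+w_1^{p-1}k\theta=\theta^p\bigl((s-k)u^p+ku^{p-1}\bigr)\ge s\theta^p ,
\]
which is \eqref{s4} in this case.
\end{proof}

We come to the main theorem. A competitor can become cheap on the support of $X$ by cancelling singular values of $X$, and Lemma \ref{L3} charges it for each one that it cancels.

\begin{theorem}\label{T2}
Let $1\le k<s<\spark(A)$, $\kappa=\kappa_{k,s}(A)$ and $0<p\le k/s$. Let $X\ne0$ be $k$-sparse, and suppose that
\begin{equation}\label{main}
\Delta:=s-k+\sr_p(X)-k(1+\kappa)^p>0 .
\end{equation}
Then $X$ is recovered by $l_{2,p}$-minimization. More precisely, every $Y$ with $AY=AX$ satisfies
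\begin{equation}\label{growth}
\np{Y-X}\le\Bigl(1+\frac{2k\kappa^p}{\Delta}\Bigr)\bigl(\np Y-\np X\bigr).
\end{equation}
\end{theorem}
\begin{proof}
Let $S$ be a set of size $k$ containing the support of $X$. Put $Z=X-Y$ and $D=\np Y-\np X$. If $Z_S=0$, then $D=\np Z$ and \eqref{growth} holds. Otherwise take $\zeta_j$ and $\zeta$ as in Lemma \ref{L3}, and set
\[
\rho=\min\{\zeta,\sigma_1(X)\}>0,\qquad\tau=\rho/\kappa .
\]
Let $x_i,y_i,z_i$ be the row norms of $X,Y,Z$.

\emph{Step 1.} We show that
\begin{equation}\label{m1}
\sum_{i\in S}\bigl(x_i^p-y_i^p+\min\{y_i,\tau\}^p\bigr)\le k(\tau+\rho)^p=k\tau^p(1+\kappa)^p .
\end{equation}
If $\rho=\sigma_1(X)$, each term is at most $x_i^p\le\rho^p$. Suppose that $\rho=\zeta$. Then we bound the $i$-th term by $(\tau+z_i)^p$. For $y_i\le\tau$ this follows from $x_i\le y_i+z_i$. For $y_i>\tau$ it follows from
\[
x_i^p-y_i^p\le(y_i+z_i)^p-y_i^p\le(\tau+z_i)^p-\tau^p .
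\]
The mean of the $z_i$ over $S$ is at most $\zeta$, so Jensen's inequality gives \eqref{m1}.

\emph{Step 2.} Since $\kappa\ge1$, we have $\kappa\min\{y_i,\tau\}\ge\min\{y_i,\rho\}$. Since $\rho\le\sigma_1(X)$, we have $\min\{\sigma_j(X),\rho\}\ge\rho\,\sigma_j(X)/\sigma_1(X)$. Lemma \ref{L2}, applied to $X=Y_S+Z_S$, now yields
\begin{equation}\label{m2}
\kappa^p\sum_{i\in S}\min\{y_i,\tau\}^p\ge\rho^p\sr_p(X)-\sum_{j=1}^k\zeta_j^p .
\end{equation}

\emph{Step 3.} We have $Y_{S^c}=-Z_{S^c}$, so \eqref{m1} gives
\[
D\ge\np{Z_{S^c}}+\sum_{i\in S}\min\{y_i,\tau\}^p-k\tau^p(1+\kappa)^p .
\]
Insert \eqref{tail} and \eqref{m2}. The sums $\sum_j\zeta_j^p$ cancel, and $\zeta\ge\rho$. We obtain
\begin{equation}\label{m3}
D\ge\tau^p\Delta=\rho^p\kappa^{-p}\Delta .
\end{equation}
If $\rho=\zeta$, then $D\ge\np{Z_{S^c}}-\np{Z_S}$ and $\np{Z_S}\le k\rho^p$. If $\rho=\sigma_1(X)$, then $\np Z\le2\np X+D$ and $\np X\le k\rho^p$. In both cases $\np Z\le2k\rho^p+D$. Together with \eqref{m3}, this proves \eqref{growth}.
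\end{proof}

As $p\to0$, the number $\Delta$ tends to $s+\rank(X)-2k$. So for $s=\spark(A)-1$ the limit of condition \eqref{main} is exactly \eqref{DE}.

\begin{remark}
(a) The assumption $p\le k/s$ is used only in the last display of Lemma \ref{L3}. For every $p\le1$ we have $(s-k)u^p+ku^{p-1}\ge s(k/s)^p$, as one sees by treating $u\ge k/s$ and $u<k/s$ separately. So Theorem \ref{T2} holds for all $0<p\le1$ with $\kappa$ replaced by $\kappa s/k$.

(b) The recovery is stable. Let $X$ be arbitrary, and suppose that Theorem \ref{T2} applies to $X_S$ for some $S$ of size $k$. If $\hat X$ solves \eqref{Pp} with $B=AX$, then \eqref{growth} for $X_S$ and $Y=\hat X-X_{S^c}$ gives $\np{\hat X-X}\le(2+4k\kappa^p/\Delta)\np{X_{S^c}}$.
\end{remark}

Next we express the threshold through the data.

\begin{theorem}\label{T3}
Let $B=AX$ with $X$ $k$-sparse. Choose integers $s<\spark(A)$ and $1\le q\le\rank(B)$ with $2k<s+q$. Put $N=s+q-k$ and $\kappa=\kappa_{k,s}(A)$. Then $X$ is recovered by $l_{2,p}$-minimization whenever $0<p<p^*(A,B)$, where
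\begin{equation}\label{pstar}
p^*(A,B)=\min\left\{\frac ks,\ \frac{\ln(N/k)}{\ln(1+\kappa)+\dfrac1N\displaystyle\sum_{j=2}^q\ln\frac{\kappa\,\sigma_1(B)}{\sigma_j(B)}}\right\}>0 .
\end{equation}
\end{theorem}
\begin{proof}
Since $q\le k$, we have $k<s$. For every $v\in\R^r$ the vector $Xv$ is $k$-sparse, so $\alpha_s\|Xv\|_2\le\|Bv\|_2\le\beta_k\|Xv\|_2$. By the min-max principle, $\alpha_s\sigma_j(X)\le\sigma_j(B)\le\beta_k\sigma_j(X)$. Put $b_j=\sigma_j(B)/(\kappa\sigma_1(B))$, so that $\sigma_j(X)/\sigma_1(X)\ge b_j$. The AM--GM inequality for $N$ terms gives
\[
s-k+\sr_p(X)\ge(s-k+1)+\sum_{j=2}^qb_j^p\ge N\Bigl(\prod_{j=2}^qb_j\Bigr)^{p/N}.
\]
For $p<p^*(A,B)$ the right side exceeds $k(1+\kappa)^p$, and Theorem \ref{T2} applies.
\end{proof}

One may maximize \eqref{pstar} over $s$ and $q$. The setting of \cite{WP} is the case $s=2k$, $q=1$. With the repaired $\lambda$ we have $\kappa\le\sqrt\lambda$, and the threshold is at least
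\[
\min\Bigl\{\frac12,\ \frac{\ln(1+1/k)}{\ln(1+\sqrt\lambda)}\Bigr\}.
\]
Compared with \eqref{WPf}, the factor $n$ is gone and $\lambda$ is replaced by its square root. In this classical range the $k$-independent exponents of \cite{Sun,ZL} can be larger than ours. They do not apply once $2k\ge\spark(A)$.

The singular values of $B$ can be removed from \eqref{pstar} by passing to an orthonormal basis of its range, as is customary in subspace methods \cite{DE,KLY,LBJ}. Let $B=U\Sigma V^T$ be the compact singular value decomposition, with $\Sigma$ invertible. By \emph{whitened $l_{2,p}$-minimization} we mean minimizing $\np W$ subject to $AW=U$ and returning $W\Sigma V^T$.

\begin{corollary}\label{C1}
Let $1\le q\le k$, $s<\spark(A)$ and $2k<s+q$. Whitened $l_{2,p}$-minimization recovers every $k$-sparse matrix of rank at least $q$ whenever
\[
0<p<\min\Bigl\{\frac ks,\ \frac{\ln\bigl((s+q-k)/k\bigr)}{2\ln(1+\kappa_{k,s}(A))}\Bigr\}.
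\]
\end{corollary}
\begin{proof}
Let $X$ be such a matrix. Since $\alpha_k>0$, the matrices $X$ and $B=AX$ have the same kernel. Hence $\rank(B)\ge q$ and $X=XVV^T$. The matrix $W=XV\Sigma^{-1}$ is $k$-sparse, with $AW=U$ and $W\Sigma V^T=X$. Apply Theorem \ref{T3} to $W$, noting that all singular values of $U$ equal $1$ and that $q-1<N$.
\end{proof}

Thus, whenever $l_{2,0}$-minimization recovers all $k$-sparse matrices of rank $q$, so does whitened $l_{2,p}$-minimization with a single exponent. For random matrices of fixed aspect ratio, this exponent need not shrink as the dimension grows.

\begin{corollary}\label{C2}
Let $0<\varepsilon\le1$, $1\le q\le k$ and $2k-q+\varepsilon k\le m\le3k$. Let $A\in\R^{m\times n}$, $m<n$, have independent $N(0,1)$ entries, and put $L=\ln(en/m)$. With probability at least $1-2e^{-mL}$, whitened $l_{2,p}$-minimization recovers every $k$-sparse matrix of rank at least $q$, for all $0<p<\varepsilon^2/(216L)$.
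\end{corollary}
\begin{proof}
Put $d=m+q-2k\ge\varepsilon k$, $t=\lceil d/2\rceil$ and $s=m+1-t$. Then $s+q-2k>d/2$ and $k<s\le m$. We use two standard bounds, \cite[Proposition A.3]{HMT} and \cite[Theorem II.13]{DS}. For fixed sets with $|S|=s$ and $|T|=k$, and for $\eta,u>0$,
\[
\mathbb P\Bigl(\sigma_s(A_S)\le\frac{\eta t}{e\sqrt m}\Bigr)\le\eta^t,\qquad
\mathbb P\bigl(\sigma_1(A_T)\ge\sqrt m+\sqrt k+u\bigr)\le e^{-u^2/2}.
\]
There are at most $e^{mL}$ sets of either size. Put $x=mL/t\in[1,6L/\varepsilon]$, and take $\eta=e^{-2x}$ and $u=2\sqrt{mL}$. With the stated probability, $\alpha_s\ge te^{-2x}/(e\sqrt m)$ and $\beta_k\le4\sqrt{mL}$. Then $\kappa\le4e\,x\,e^{2x}$, so $\ln(1+\kappa)\le6x\le36L/\varepsilon$. Also $k/s\ge1/3$ and $\ln((s+q-k)/k)\ge\ln(1+\varepsilon/2)\ge\varepsilon/3$. Now apply Corollary \ref{C1}.
\end{proof}

By \eqref{DE}, $l_{2,0}$-minimization itself needs $m\ge2k-q+1$.

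\section{SHARPNESS OF THE EXPRESSION}

Fix $1\le q\le\min\{k,r\}$. A \emph{spectrum} is a list $\sigma=(\sigma_1\ge\dots\ge\sigma_q>0)$, and we write $\sr_p(\sigma)=\sum_j(\sigma_j/\sigma_1)^p$. Part (a) below is a graded version of the construction that shows the necessity of \eqref{DE} in \cite{DE}.

\begin{theorem}\label{T4}
{\rm(a)} Let $A$ be any matrix with $s:=\spark(A)-1>k$. There is a constant $C=C(A,k)$ with the following property. For every spectrum $\sigma$, some $k$-sparse $X$ with nonzero singular values $\sigma$ is not recovered by \eqref{Pp} for any $p\in(0,1]$ satisfying
\[
s-k+\sr_p(\sigma)\le kC^{-p}.
\]

{\rm(b)} Let $k<s$. There is a constant $C=C(k,s)$ such that, for every $K\ge C$, some $A\in\R^{s\times(s+k)}$ with $\kappa_{k,s}(A)\le K$ has the following property. For every spectrum $\sigma$, some $k$-sparse $X$ with nonzero singular values $\sigma$ is not recovered by \eqref{Pp} for any $p\in(0,1]$ satisfying
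\[
s-k+\sr_p(\sigma)\le k(K/C)^p .
\]

Both statements also hold if $\sigma$ is prescribed for $B=AX$ instead of $X$.
\end{theorem}
\begin{proof}
\emph{Step 1. A common construction.}
Let $S=\{1,\dots,k\}$. Give the vectors supported on $S$ the inner product $\langle x,y\rangle$ if $\sigma$ is prescribed for $X$, and $\langle Ax,Ay\rangle$ if it is prescribed for $B$. Suppose we have vectors $u_j\ne v_j$ with $Au_j=Av_j$ for $j=1$, and vectors $u_j,v_j$ with $Au_j=Av_j$ for $2\le j\le k$, such that:
\begin{itemize}
\item the $u_j$ are supported on $S$ and orthonormal, and $u_1$ has $k$ nonzero entries;
\item $v_j$ is supported on $T_j$, where $T_1\subset\dots\subset T_k$ and $|T_j|=s-k+j$.
\end{itemize}
Put $X=\sum_{j\le q}\sigma_ju_je_j^T$ and $Y=\sum_{j\le q}\sigma_jv_je_j^T$. Then $AX=AY$, $X\ne Y$, and the singular values are as prescribed.

Let $a=\min_{i\in S}|u_1(i)|$ and $b=\sqrt k\max_j\|v_j\|_\infty$. Each row of $X$ in $S$ has norm at least $a\sigma_1$. The $s-k+1$ rows of $Y$ in $T_1$ have norm at most $b\sigma_1$. For $2\le j\le q$, the row in $T_j\setminus T_{j-1}$ vanishes in the first $j-1$ columns, so its norm is at most $b\sigma_j$. All other rows of $Y$ vanish. Hence
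\begin{equation}\label{ratio}
\frac{\np Y}{\np X}\le\Bigl(\frac ba\Bigr)^p\,\frac{s-k+\sr_p(\sigma)}k .
\end{equation}

\emph{Step 2. Proof of (a).}
After reordering the columns, there is $c\in\ker A$ with support $\{1,\dots,s+1\}$. Obtain $u_1,\dots,u_k$ by applying the Gram--Schmidt process to the independent vectors $c_S,e_2,\dots,e_k$. Put $v_j=u_j-(u_j(1)/c_1)\,c$. Then $v_j$ is supported on $T_j=\{2,\dots,j\}\cup\{k+1,\dots,s+1\}$. So \eqref{ratio} proves (a) with $C=b/a$.

\emph{Step 3. Proof of (b).}
Fix $A_0\in\R^{s\times(s+k)}$ in which any $s$ columns are independent, for instance a Vandermonde matrix. Put $\kappa_0=\kappa_{k,s}(A_0)$. For $1\le j\le k$ choose $c^{(j)}\in\ker A_0$ with support $\{1,\dots,s\}\cup\{s+j\}$. The restrictions $c_S^{(j)}$ are independent, because a kernel vector vanishing on $S$ is $s$-sparse and hence zero. The Gram--Schmidt process therefore gives $z_j\in\operatorname{span}(c^{(1)},\dots,c^{(j)})$ such that the vectors $u_j=(z_j)_S$ are orthonormal.

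For $K\ge\kappa_0$, obtain $A$ by multiplying the columns of $A_0$ outside $S$ by $t=K/\kappa_0$. This leaves both inner products unchanged, and $\kappa_{k,s}(A)\le t\kappa_0=K$. The vector $v_j=-(z_j)_{S^c}/t$ satisfies $Av_j=Au_j$ and is supported on $T_j=\{k+1,\dots,s+j\}$. In \eqref{ratio} we have $b/a=C_0/K$, with $C_0$ depending only on $A_0$ and $k$. Take $C=\max\{C_0,\kappa_0\}$.
\end{proof}

Let $p_{\rm opt}(A,\sigma)$ be the supremum of those $p_0\in[0,1]$ such that every $k$-sparse matrix with nonzero singular values $\sigma$ is recovered by \eqref{Pp} for all $0<p<p_0$. Theorems \ref{T2} and \ref{T4} determine its asymptotics, including the leading constant.

\begin{corollary}\label{C3}
Fix $q\le k$ and $s$ with $2k<s+q$.

{\rm(a)} Let $2k>s+1$ and $\sigma=(1,\varepsilon,\dots,\varepsilon)$. For every $A$ with $\spark(A)=s+1$,
\[
p_{\rm opt}(A,\sigma)=(1+o(1))\,\frac{\ln\bigl((q-1)/(2k-s-1)\bigr)}{\ln(1/\varepsilon)}\qquad(\varepsilon\to0).
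\]

{\rm(b)} For every fixed spectrum $\sigma$,
\[
\inf_{A:\ \kappa_{k,s}(A)\le K}p_{\rm opt}(A,\sigma)=(1+o(1))\,\frac{\ln\bigl((s+q-k)/k\bigr)}{\ln K}\qquad(K\to\infty).
\]
\end{corollary}
\begin{proof}
If \eqref{main} holds for some $p$, it holds for all smaller $p$. Fix $\gamma>0$.

For (a), take $p=\gamma/\ln(1/\varepsilon)$. Then $s-k+\sr_p(\sigma)=s-k+1+(q-1)e^{-\gamma}$, while $(1+\kappa)^p$ and $C^{-p}$ tend to $1$. For small $\varepsilon$, Theorem \ref{T2} applies if $(q-1)e^{-\gamma}>2k-s-1$. Theorem \ref{T4}(a) applies under the reverse strict inequality.

For (b), take $p=\gamma/\ln K$. Then $\sr_p(\sigma)\to q$, while $(1+K)^p$ and $(K/C)^p$ tend to $e^\gamma$. For large $K$, Theorem \ref{T2} applies if $s+q-k>ke^\gamma$. Theorem \ref{T4}(b) applies under the reverse strict inequality.
\end{proof}

The same argument, with $\sigma=(1,\dots,1)$ prescribed for $B$, shows that the threshold of Corollary \ref{C1} is within a factor $2+o(1)$ of the worst-case optimum as $\kappa\to\infty$. We close with a small example.

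\begin{example}
Let $A\in\R^{4\times5}$ have orthonormal rows and kernel spanned by $(1,1,1,1,1)^T$. Then $\spark(A)=5$, so the hypothesis of \cite{WP} requires $k\le2$. Take $k=3$ and $s=4$. Since $\|Ax\|_2^2=\|x\|_2^2-\frac15(\sum_ix_i)^2$, we have $\beta_3=1$ and $\alpha_4=1/\sqrt5$. Condition \eqref{main} reads
\[
1+\sr_p(X)>3(1+\sqrt5)^p .
\]
Every $3$-sparse matrix with three equal nonzero singular values is thus recovered for $p\le0.24$. For singular values $(1,\varepsilon,\varepsilon)$, the true threshold is asymptotic to $\ln2/\ln(1/\varepsilon)$. After whitening, every $3$-sparse matrix of rank $3$ is recovered for $p\le0.12$.
\end{example}

\section{CONCLUSION}

Every $l_{2,p}$-minimizer of a consistent system is a sparsest solution once $p$ is small. On the range where the rank guarantees uniqueness, the admissible exponents are governed by the $p$-stable rank through \eqref{main}. The dependence on the conditioning of $B$ is unavoidable for \eqref{Pp}, and whitening removes it.

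Our results concern global minimizers and do not provide an efficient algorithm. The number $\kappa$ is in general hard to compute. The constants in Theorem \ref{T4} depend on $A$ or on $(k,s)$, so sharpness is claimed for fixed $k$ and $s$. We do not claim that the factor $\varepsilon^2$ in Corollary \ref{C2} is optimal.

\end{document}
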